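# Formation Path Following of Underactuated AUVs with Active Avoidance Tasks: Global Convergence under a Maneuverability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider underactuated underwater vehicles that must follow a curved path in formation, in an unknown constant current. Matouš, Pettersen, Varagnolo and Paliotta analyzed a null-space-based algorithm for this problem with its avoidance and depth-limiting tasks switched off, and bounded sway and heave only near the desired motion. We replace their guidance law and analyze the closed loop with all tasks switched on. We assume a known model, an exponentially tracking low-level controller, a margin between the desired formation and the constraints, an explicit maneuverability inequality, and obstacles slower than the horizontal speed of the fleet. From every initial state, all velocities are then bounded and the formation error decays exponentially at a fixed rate. So does the path-following error, up to a bounded evasive offset that returns to zero once the obstacles are far away. Collisions and depth violations are excluded if the initial clearance covers the initial tracking and estimation errors and the obstacles start far enough away. There may be any finite number of obstacles, moving unpredictably. We also show that the original guidance law admits finite escape times.

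## 1. Introduction

A group of autonomous underwater vehicles (AUVs) can survey an area faster than a single vehicle, provided that it holds its formation along the survey path. It must also keep its members apart, stay clear of other traffic, and respect depth limits. These demands conflict, and a torpedo-shaped vehicle cannot resolve the conflict by stopping or moving sideways.

The null-space-based behavioral (NSB) approach handles such conflicts by ranking the tasks (Arrichiello et al., 2006; Eek et al., 2021). Matouš et al. (2023) applied it to AUVs with six degrees of freedom (6DOF). Their Theorem 1 states that the path-following and formation-keeping errors are uniformly semiglobally exponentially stable (USGES). Under a further condition, it bounds sway and heave near the set of zero errors. The theorem assumes that the avoidance and depth-limiting tasks are inactive, and the active case is left open. Later versions are distributed (Matouš et al., 2024) or control a point ahead of the vehicle (Lie et al., 2023). As far as we know, their convergence proofs also leave out avoidance.

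Other approaches guarantee parts of the mission. Barrier functions separate neighboring vehicles and give convergence from almost all initial states (Restrepo et al., 2024; for fully actuated vehicles, De Carli et al., 2026). Wiig et al. (2020) prove that one underactuated AUV avoids a moving obstacle. Ryzhov Rando et al. (2026) steer single integrators and unicycles along a designed collision-free transition between shapes. They also show that no locally Lipschitz time-invariant feedback of relative positions succeeds from all collision-free initial states.

This paper keeps the 6DOF model and the generic low-level controller of Matouš et al. (2023), and changes the guidance law. Under Assumptions 1–5 below, it strengthens their conclusions in three ways:

1. Convergence holds with the avoidance tasks active, from every initial state, at a rate independent of that state. Obstacles add only a bounded, temporary offset to the path-following error.
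2. Sway and heave are bounded globally, with explicit ultimate bounds.
3. Given sufficient initial clearance, all pairs of vehicles stay apart, the depth limits hold, and any finite number of slower obstacles is avoided. Only sampled obstacle positions are used.

We know of no earlier result that combines these guarantees for underactuated AUVs. Several ingredients are borrowed. Ordering bodies along an axis is a standard planning device (Farber, 2017), and our reconfiguration is related to the expand-and-contract transitions of Ryzhov Rando et al. Evading slower pursuers by spirals on separated scales is due to Chernous'ko (1976); see also the inductive strategy of Abrahamsen et al. (2020). We adapt this idea to a formation with bounded acceleration that must remain near its path.

Sections 2 and 3 give the model and the problem, and Section 4 gives the algorithm. Section 5 proves the main theorem. Section 6 compares it with the original result, and Section 7 concludes.

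## 2. The AUV Model

We write $\langle\cdot,\ldots,\cdot\rangle$ for a stacked vector, $\mathbf e_x,\mathbf e_y,\mathbf e_z$ for the coordinate vectors, and $\mathbf P$ for the projection onto the horizontal plane.

A vehicle has position $\mathbf p=\langle x,y,z\rangle$, attitude $\mathbf R\in SO(3)$, and body velocities $\mathbf v=\langle u,v,w\rangle$ and $\boldsymbol\omega=\langle p,q,r\rangle$. All of these are measured. The constant current $\mathbf V_c$ is unknown, but a bound $\|\mathbf V_c\|\le\bar V$ is known. With $\mathbf v_r=\langle u_r,v_r,w_r\rangle=\mathbf v-\mathbf R^{\rm T}\mathbf V_c$ and $\boldsymbol\nu_r=\langle\mathbf v_r,\boldsymbol\omega\rangle$, the model is (Fossen, 2011)

$$
\dot{\mathbf p}=\mathbf R\mathbf v,\qquad \dot{\mathbf R}=\mathbf R\mathbf S(\boldsymbol\omega),\qquad
\mathbf M\dot{\boldsymbol\nu}_r+(\mathbf C(\boldsymbol\nu_r)+\mathbf D)\boldsymbol\nu_r+\mathbf g(\mathbf R)=\mathbf B\mathbf f. \tag{1}
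$$

Here $\mathbf f$ is the input and $\mathbf S$ is the cross-product matrix. The model parameters are known.

**Assumption 1.** The hull is slender, neutrally buoyant, linearly damped, and symmetric about its vertical and horizontal center planes. The actuators cause no sway or heave acceleration at the body origin.

This is the setting of Matouš et al. (2023). We use it only through two relations. The first is their form of the underactuated dynamics,

$$
\begin{aligned}
\dot v_r&=X_v(u_r)r+Y_v(u_r)v_r+Z_v(p)w_r,\\
\dot w_r&=X_w(u_r)q+Y_w(u_r)w_r+Z_w(p)v_r.
\end{aligned}\tag{2}
$$

All six coefficients are affine, and $Z_v(0)=Z_w(0)=0$ by symmetry. The second is the linear momentum balance in (1),

$$
\tfrac{d}{dt}\big[\mathbf R(\mathbf M_{11}\mathbf v_r+\mathbf M_{12}\boldsymbol\omega)\big]=\mathbf R(\mathbf B_1\mathbf f-\mathbf D_{11}\mathbf v_r-\mathbf D_{12}\boldsymbol\omega). \tag{3}
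$$

The subscripts denote blocks, and $\mathbf M_{11},\mathbf D_{11}$ are diagonal and positive definite.

**Assumption 2.** Given $C^1$ references $u_d,\boldsymbol\omega_d$, their derivatives, and $\dot{\mathbf R}_d=\mathbf R_d\mathbf S(\boldsymbol\omega_d)$, the low-level controller achieves

$$
\|\widetilde{\mathbf X}(t)\|\le k_\ell\|\widetilde{\mathbf X}(0)\|e^{-\lambda_\ell t},\qquad
\widetilde{\mathbf X}=\langle u-u_d,\ {\rm logm}\,\widetilde{\mathbf R},\ \boldsymbol\omega-\widetilde{\mathbf R}^{\rm T}\boldsymbol\omega_d\rangle, \tag{4}
$$

where $\widetilde{\mathbf R}=\mathbf R_d^{\rm T}\mathbf R$ and $k_\ell,\lambda_\ell>0$ are known. Its closed-loop solutions can be continued while the vehicle state, the references and their derivatives remain bounded.

## 3. Formation Path Following

The path $\mathbf p_p(\xi)$, $\xi\in\mathbb R$, is smooth and parametrized by arc length. It has depth $z_p(\xi)$ and a smooth tangential frame $\mathbf R_p(\xi)$. The formation of $n\ge2$ vehicles is given in this frame by vectors $\mathbf p_{f,i}$ with zero sum. With $\mathbf p_b=\frac1n\sum_i\mathbf p_i$, the errors are

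$$
\mathbf p_b^p=\mathbf R_p^{\rm T}(\mathbf p_b-\mathbf p_p),\qquad
\widetilde{\boldsymbol\sigma}_2=\big\langle\mathbf p_i-\mathbf p_b-\mathbf R_p\mathbf p_{f,i}\big\rangle_{i=1}^{n-1},\qquad
\widetilde{\boldsymbol\sigma}=\langle\widetilde{\boldsymbol\sigma}_2,\mathbf p_b^p\rangle. \tag{5}
$$

Given a minimum distance $d_{\min}$ and finite depth limits, the *clearance* of a configuration is

$$
{\rm cl}(\mathbf p_1,\dots,\mathbf p_n)=\min_{i\ne j}\big\{\tfrac12(\|\mathbf p_i-\mathbf p_j\|-d_{\min}),\ z_i-z_{\min},\ z_{\max}-z_i\big\}. \tag{6}
$$

A common horizontal translation does not change the clearance. Moving each vehicle by at most $a$ changes it by at most $a$.

There are $m\ge0$ obstacles, with horizontal positions $\mathbf o_l(t)$ and radius $r_o$. The fleet is *safe* if

$$
{\rm cl}(\mathbf p_1,\dots,\mathbf p_n)\ge0,\qquad \|\mathbf P\mathbf p_i-\mathbf o_l\|\ge r_o\quad\text{for all } i,l. \tag{7}
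$$

We want to drive $\widetilde{\boldsymbol\sigma}$ to zero safely, with surge references no smaller than a given $u_{\min}>0$.

**Assumption 3.** For some $\mu>0$ and all $\xi,\zeta$, the configuration $\big(\mathbf p_p(\xi)+\mathbf R_p(\zeta)\mathbf p_{f,i}\big)_i$ has clearance at least $2\mu$.

Thus the formation fits between the depth limits in every attitude that it takes along the path.

**Assumption 4 (maneuverability).** The numbers $\kappa=\sup\|\mathbf p_p''\|$, $k_1=\sup_{i,\xi}\|\mathbf R_p'\mathbf p_{f,i}\|$ and $k_2=\sup_{i,\xi}\|\mathbf R_p''\mathbf p_{f,i}\|$ are finite. There are a cruise speed $U$ and reserves $\upsilon_0,a_0>0$ with the following property. Put

$$
\begin{aligned}
U_1&=(1-k_1)U-\bar V-4\upsilon_0, & A&=(\kappa+k_2)U^2+4a_0,\\
U_2&=(1+k_1)U+\bar V+4\upsilon_0, & \underline u&=u_{\min}+\bar V.
\end{aligned}\tag{8}
$$

Then $U_1>\underline u$, the functions $u+X_v(u)$, $u-X_w(u)$, $-Y_v(u)$ and $-Y_w(u)$ are positive on $I=[\underline u,U_2]$, and

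$$
\underline u^2+(\ell_v^2+\ell_w^2)A^2<U_1^2,\qquad \ell_j=\max_{u\in I}\frac{|X_j(u)|}{u|Y_j(u)|}. \tag{9}
$$

**Assumption 5.** If $m\ge1$, each $\mathbf o_l$ is Lipschitz with a known constant $V_o<U_h:=U\inf\|\mathbf P\mathbf p_p'\|$.

When $m\ge1$ we take $2\upsilon_0\le U_h$. This costs nothing, since decreasing $\upsilon_0$ preserves Assumption 4.

*Remark.* The obstacles may cluster and may pursue the fleet. Without obstacles, the path may have vertical tangents. The proofs never use that $\mathbf R_p$ is tangential. A path that violates the depth limits may therefore be replaced by a clipped path with the original frame, provided that the assumptions hold for the clipped path.

## 4. Control System

### 4.1 Task hierarchy

The position reference of vehicle $i$ is

$$
\mathbf p_{d,i}=\mathbf c+\mathbf q_i+\mathbf b. \tag{10}
$$

The *plan* $(\mathbf c,\mathbf q_i)$ brings the fleet into formation on the path while respecting the distance and depth constraints. The common horizontal offset $\mathbf b$ avoids obstacles. As in the NSB approach, it acts in the null space of the distance, depth and formation tasks.

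All transitions use the $C^3$ step $\theta$. It equals $35s^4-84s^5+70s^6-20s^7$ on $[0,1]$, is $0$ to the left, and is $1$ to the right. It satisfies $0\le\theta'\le3$, $|\theta''|\le8$ and $\int_0^1\theta=\frac12$. A straight move of length at most $D$ with this profile and duration at least

$$
\tau(D)=\max\{3D/\upsilon_0,\ \sqrt{8D/a_0}\}
$$

has speed at most $\upsilon_0$ and acceleration at most $a_0$.

### 4.2 Formation keeping, inter-vehicle avoidance and depth limiting

Let $\xi_0$ be the initial path parameter and $\widetilde{\boldsymbol\sigma}_0$ the corresponding initial error. Put $\mathbf E_i^0=\mathbf p_i(0)-\mathbf p_p(\xi_0)-\mathbf R_p(\xi_0)\mathbf p_{f,i}$.

**Direct plan.** If $\max_i\|\mathbf E_i^0\|\le\mu$, we set

$$
\xi=\xi_0+Ut,\qquad \mathbf c=\mathbf p_p(\xi),\qquad \mathbf q_i=\mathbf R_p(\xi)\mathbf p_{f,i}+\big(1-\theta(t/\tau(\mu))\big)\mathbf E_i^0. \tag{11}
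$$

The *available margin* of this plan is $\varrho=\mu$.

**Assembly plan.** Otherwise, the available margin is $\varrho={\rm cl}(\mathbf p_1(0),\dots,\mathbf p_n(0))$. The fleet cruises at constant depth and holds its initial shape until a time $T_0$, specified in Section 4.4. It rearranges itself until $t_1=T_0+4T_1$, and then joins the path.

We first define the center. Let

$$
\tau_1=\frac{\mu}{2U},\qquad \tau_2=\max\Big\{\tau_1,\frac{3Uk_1}{a_0}\Big\},\qquad \epsilon=\frac{\min\{\upsilon_0,a_0\tau_1/3\}}{U}.
$$

Assumption 3 keeps $z_p$ between the depth limits. By the mean value theorem, there is $\xi^*\in[\xi_0,\xi_0+(z_{\max}-z_{\min})/\epsilon]$ with $|z_p'(\xi^*)|\le\epsilon$. With $\theta_j=\theta((t-t_1)/\tau_j)$, define

$$
\dot\xi=U\theta_1,\quad \xi(0)=\xi^*,\qquad \dot\zeta=U\theta_2,\quad \zeta(0)=\xi^*+\tfrac12U(\tau_2-\tau_1), \tag{12}
$$

$$
\dot{\mathbf c}_0=U\,\mathbf R_z(\psi)\big(\mathbf p_p'(\xi)-(1-\theta_1)z_p'(\xi^*)\mathbf e_z\big),\qquad \mathbf c_0=\mathbf p_p(\xi)\ \text{ at } t=t_1+\tau_1. \tag{13}
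$$

Here $\mathbf R_z$ is a rotation about the vertical, and $\psi=\psi_0\big(1-\theta((t-T_0)/(4T_1))\big)$. The angle $\psi_0\in[-\pi,\pi]$ is free and can be matched to the initial course of the fleet.

Put $\mathbf c=\mathbf c_0+\mathbf c_1$. The horizontal vector $\mathbf c_1$ equals $\mathbf P(\mathbf p_b(0)-\mathbf c_0(0))$ until $t_1+\tau_2$. It then moves straight to zero in time $\tau(\|\mathbf c_1(0)\|)$.

Next we define the shape. Let $\mathbf q_i^0=\mathbf p_i(0)-\mathbf c(0)$ and $\mathbf q_i^4=\mathbf R_p(\zeta(0))\mathbf p_{f,i}$. Let $j_i$ be the rank of $\mathbf q_i^0$ by $x$-coordinate and $j_i'$ the rank of $\mathbf q_i^4$ by $y$-coordinate, with ties broken by index. With $d=d_{\min}+2\mu$, set

$$
\mathbf q_i^1=\mathbf q_i^0+d\,j_i\mathbf e_x,\qquad \mathbf q_i^3=\mathbf q_i^4+d\,j_i'\mathbf e_y,\qquad \mathbf q_i^2=\langle q_{i,x}^1,\ q_{i,y}^3,\ q_{i,z}^3\rangle. \tag{14}
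$$

On $[0,T_0]$ we have $\mathbf q_i=\mathbf q_i^0$. All vehicles then make four simultaneous straight moves through $\mathbf q_i^1,\dots,\mathbf q_i^4$. Each move lasts

$$
T_1=\max\Big\{\pi U/a_0,\ \tau\big(\max_{i,j}\|\mathbf q_i^{j}-\mathbf q_i^{j-1}\|\big)\Big\}.
$$

For $t\ge t_1$, we set $\mathbf q_i=\mathbf R_p(\zeta)\mathbf p_{f,i}$.

These definitions are not circular. We have $\mathbf P\mathbf c(0)=\mathbf P\mathbf p_b(0)$, and the depth of $\mathbf c$ is constant on $[0,t_1]$ with a value independent of $t_1$.

### 4.3 Obstacle avoidance

If $m=0$, put $\mathbf b\equiv\mathbf 0$. Otherwise let $\mathbf b(0)=\mathbf 0$ and $\mathbf x=\mathbf P\mathbf c+\mathbf b$. Choose $\alpha\in(0,\pi/2)$ with $U_h\cos\alpha>V_o$, and put

$$
\bar U=U+2\upsilon_0,\quad T=\frac{3\pi\bar U}{a_0},\quad h=(\bar U+V_o)T,\quad \gamma=\frac{U_h\cos\alpha-V_o}{\bar U+V_o},\quad J=\lceil\pi/\alpha\rceil. \tag{15}
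$$

Decisions are made at the multiples of $T$, called *samples*. The intervals between samples are *periods*.

Let $r_f=\sup_{i,t}\|\mathbf P\mathbf q_i(t)\|$ be the radius of the plan. Starting from $D_0=r_o+r_f+\max\{\varrho,0\}$ and $N_0=1$, define for $l=1,\dots,m$

$$
D_l=D_0+(N_{l-1}+1)h,\qquad N_l=5(1+1/\gamma)^J D_l/h, \tag{16}
$$

and then

$$
D_*=D_m+3h,\qquad N_w=m\Big(1+\frac{2(D_*+N_mh)}{\gamma h}\Big),\qquad N_e=\Big\lceil\frac{2h(N_m+N_w+3)}{\upsilon_0T}\Big\rceil. \tag{17}
$$

Obstacle $l$ is *near* if $\|\mathbf x-\mathbf o_l\|\le D_*$. At a sample with no maneuver in progress, an *escape* starts if some obstacle is near. Otherwise a *return step* moves $\mathbf b$ straight toward zero by $\min\{\|\mathbf b\|,\upsilon_0T/3\}$ in one period.

Write $\mathbf P\dot{\mathbf c}=U_c\langle\cos\chi_c,\sin\chi_c,0\rangle$. An escape starts with $\chi=\chi_c$ and $\phi=0$, and obeys

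$$
\dot{\mathbf x}=(U_c+\upsilon_0\phi)\langle\cos\chi,\sin\chi,0\rangle,\qquad \dot\chi=(1-\phi)\dot\chi_c+\varpi. \tag{18}
$$

A *turn* by $\vartheta\in[-\pi,\pi]$ is a period with $\varpi=\vartheta\,\theta'(s/T)/T$, where $s$ is the time since the last sample. At all other times, $\varpi=0$. An escape has four stages.

1. In one period, $\phi$ rises to $1$.
2. In each period, the course turns to a direction $\mathbf n^{(0)}$ chosen at the start of that period. The stage ends at the first sample, after its minimum duration, at which no obstacle is near.
3. In one period, $\phi$ falls to $0$.
4. One turn restores $\chi=\chi_c$ modulo $2\pi$.

Stage 2 has a fixed target direction $\mathbf n^{(m)}$. Let $t_b$ be its starting time. If $\|\mathbf b\|\le N_eh$ at the start of the escape, the target is the course at $t_b$ and the minimum duration is zero. Otherwise the target points from $\mathbf x(t_b)$ to $\mathbf P\mathbf c(t_b+N_eT)$, and the minimum duration is $N_e$ periods. The direction of a zero vector is chosen arbitrarily.

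The target passes through filters $l=m,\dots,1$, one for each obstacle. Filter $l$ has input $\mathbf n^{(l)}$ and output $\mathbf n^{(l-1)}$. When *idle*, it passes on its input. When *active*, it outputs a stored unit vector $\mathbf n$. All filters are idle when stage 2 begins. At each sample, with $\mathbf y=\mathbf x-\mathbf o_l$, filter $l$ applies these rules in order.

- **F1.** If the input has changed and $\|\mathbf y\|>D_l$, become idle.
- **F2.** If idle and $\|\mathbf y\|\le D_l$, become active with $\mathbf n=\mathbf y/\|\mathbf y\|$.
- **F3.** If active, obtain $\mathbf n^+$ by rotating $\mathbf n$ toward the input by $\alpha$, or by the remaining angle if that is smaller. Rotate the shorter way, and counterclockwise in a tie. If $\mathbf n^+\!\cdot\mathbf y>2D_l$, replace $\mathbf n$ by $\mathbf n^+$, and become idle if the new vector equals the input.

An active filter thus keeps its obstacle behind a line with normal $\mathbf n$. It rotates that line in steps until the requested direction is safe.

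### 4.4 Surge and orientation references

We drop the vehicle index. Let $k=a_0/(2(\upsilon_0+\bar V))$. Choose a lookahead distance $\Delta>0$ and a gain $\lambda_o>0$ with $\lambda_o\mathbf M_{11}\preceq\mathbf D_{11}$.

The current is estimated by a momentum observer in the style of De Luca and Mattone (2003). With $\mathbf L=\mathbf R(\mathbf M_{11}\mathbf v+\mathbf M_{12}\boldsymbol\omega)$ and $\mathbf M_R=\mathbf R\mathbf M_{11}\mathbf R^{\rm T}$, let

$$
\begin{aligned}
\dot{\hat{\mathbf L}}&=\mathbf R(\mathbf B_1\mathbf f-\mathbf D_{11}\mathbf v-\mathbf D_{12}\boldsymbol\omega)+\lambda_o(\mathbf L-\hat{\mathbf L}),\\
\dot{\boldsymbol\Psi}&=-\lambda_o\boldsymbol\Psi+\mathbf R(\mathbf D_{11}-\lambda_o\mathbf M_{11})\mathbf R^{\rm T},\\
\mathbf V_0&=(\mathbf M_R+\boldsymbol\Psi)^{-1}(\mathbf L-\hat{\mathbf L}),
\end{aligned}\tag{19}
$$

$$
\dot{\mathbf V}_1=k(\Pi(\mathbf V_0)-\mathbf V_1),\qquad \dot{\hat{\mathbf V}}=k(\mathbf V_1-\hat{\mathbf V}). \tag{20}
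$$

Here $\Pi$ projects onto the ball of radius $\bar V$. Initially $\boldsymbol\Psi=\mathbf 0$, and $\mathbf V_0=\mathbf V_1=\hat{\mathbf V}$ is any guess in that ball. This fixes $\hat{\mathbf L}(0)$. Since $\boldsymbol\Psi\succeq0$ at all times, the inverse exists.

With $\widetilde{\mathbf p}=\mathbf p-\mathbf p_d$, the desired inertial velocity $\boldsymbol\upsilon$ is given by

$$
\boldsymbol\upsilon=\dot{\mathbf p}_d+\boldsymbol\eta,\qquad \dot{\boldsymbol\eta}=-k\boldsymbol\eta-\frac{k\upsilon_0\,\mathbf s}{\sqrt{\Delta^2+\|\mathbf s\|^2}},\qquad \mathbf s=\widetilde{\mathbf p}+\frac{\boldsymbol\eta}{k},\qquad\boldsymbol\eta(0)=\mathbf 0. \tag{21}
$$

The coordinate $\mathbf s$ is familiar from saturated control of integrators (Teel, 1992). Define

$$
\mathbf W=\boldsymbol\upsilon-\hat{\mathbf V},\qquad \hat{\mathbf v}=\langle\hat u,\hat v,\hat w\rangle=\mathbf R_d^{\rm T}\mathbf W,\qquad \langle a_u,a_v,a_w\rangle=\mathbf R_d^{\rm T}\dot{\mathbf W}. \tag{22}
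$$

The references are $\boldsymbol\omega_d=\langle0,q_d,r_d\rangle$ and $u_d$, where

$$
q_d=-\frac{a_w-Y_w(\hat u)\hat w}{\hat u-X_w(\hat u)},\qquad r_d=\frac{a_v-Y_v(\hat u)\hat v}{\hat u+X_v(\hat u)},\qquad u_d=\mathbf e_x^{\rm T}\mathbf R_d^{\rm T}\boldsymbol\upsilon. \tag{23}
$$

We take $\mathbf R_d(0)$ to be a rotation closest to $\mathbf R(0)$ among those with $\hat u\ge0$, $|\hat v|\le\ell_vA$ and $|\hat w|\le\ell_wA$. Neither the references nor their first derivatives involve vehicle accelerations, so there is no algebraic loop.

Finally, define the *mismatch*

$$
\delta(t)=\max_i\big(\|\widetilde{\mathbf X}_i\|+\|\dot{\mathbf p}_i-\boldsymbol\upsilon_i\|+\|\hat{\mathbf V}_i-\mathbf V_c\|\big),\qquad\delta_0=\delta(0). \tag{24}
$$

Replacing the last term by $2\bar V$ gives a known number $\bar\delta\in[\delta_0,\delta_0+2\bar V]$. It does not depend on $T_0$, because $\dot{\mathbf p}_{d,i}(0)$ and $\ddot{\mathbf p}_{d,i}(0)$ do not. Fix a rate

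$$
0<\lambda<\min\{\lambda_\ell,\lambda_o,k,\upsilon_0/\Delta,Y_0\},\qquad Y_0=\min_{u\in I}\min\{|Y_v(u)|,|Y_w(u)|\}.
$$

The holding time is the least $T_0\ge0$ with $K_1(\bar\delta)\bar\delta e^{-\lambda T_0}\le\mu$. The function $K_1$ is obtained in (34) and does not depend on the plan.

## 5. Closed-Loop Analysis

Let $\widetilde{\boldsymbol\upsilon}=\dot{\mathbf p}-\boldsymbol\upsilon$ be the velocity error. From (21),

$$
\dot{\mathbf s}=-\frac{\upsilon_0\,\mathbf s}{\sqrt{\Delta^2+\|\mathbf s\|^2}}+\widetilde{\boldsymbol\upsilon},\qquad \dot{\widetilde{\mathbf p}}=k(\mathbf s-\widetilde{\mathbf p})+\widetilde{\boldsymbol\upsilon}. \tag{25}
$$

Differentiating (22) gives $\dot{\hat v}=a_v-\hat u r_d$ and $\dot{\hat w}=a_w+\hat u q_d$. Substituting (23), with all coefficients evaluated at $\hat u$, yields

$$
\dot{\hat v}=X_vr_d+Y_v\hat v=\frac{\hat uY_v\hat v+X_va_v}{\hat u+X_v},\qquad
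\dot{\hat w}=X_wq_d+Y_w\hat w=\frac{\hat uY_w\hat w-X_wa_w}{\hat u-X_w}. \tag{26}
$$

The reference motion therefore satisfies the underactuated dynamics (2).

**Theorem 1.** *Let Assumptions 1–5 hold, and let the controller be initialized as in Section 4. There are a constant $C$ and a nondecreasing function $K$, independent of the initial state, the current and the obstacle motions, such that the following holds for every initial state. Write $\Gamma=C\delta_0e^{C\delta_0}$ and $\varepsilon_0=\|\widetilde{\boldsymbol\sigma}_0\|+\delta_0$.*

*(a) The solution exists for all $t\ge0$, all velocities are bounded, $u_{d,i}\ge u_{\min}$, and*

$$
|v_{r,i}(t)|\le\ell_vA+\Gamma e^{-\lambda t},\qquad |w_{r,i}(t)|\le\ell_wA+\Gamma e^{-\lambda t}. \tag{27}
$$

*(b) After a finite time $\dot\xi=U$, and for all $t\ge0$,*

$$
\|\widetilde{\boldsymbol\sigma}_2\|+\|\mathbf p_b^p-\mathbf R_p^{\rm T}\mathbf b\|+\delta(t)\le K(\varepsilon_0)\,\varepsilon_0\,e^{-\lambda t}. \tag{28}
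$$

*If $m\ge1$, then $\|\mathbf b\|\le6N_eh$. Moreover, $\mathbf b(t)=\mathbf 0$ if no obstacle has been near during $[\max\{0,t-T_r\},t]$, where $T_r=\big(2N_e+\lceil6N_eh/(\upsilon_0T)\rceil\big)T$.*

*(c) If $\Gamma\le\varrho$ and no obstacle is near at $t=0$, then the safety constraints (7) hold for all $t\ge0$.*

*Remark.* If no obstacle comes near, then $\mathbf b\equiv\mathbf 0$. In that case (28) is a USGES estimate for $(\widetilde{\boldsymbol\sigma},\delta)$ in the sense of Pettersen (2017), with the same rate on every ball. It holds even when vehicles must exchange places, so there is no deadlock. The margin $\Gamma$ in (c) vanishes with the initial mismatch. The constants $D_*$, $N_e$ and $T_r$ depend on the initial configuration through $D_0$.

**Proof.** Below, $C$ denotes constants that depend only on the model and design data.

*Step 1: the references are nonsingular.* Appendices A.1 and A.2 show that $\mathbf p_{d,i}$ is $C^3$, that $\mathbf p_{d,i}(0)=\mathbf p_i(0)$, and that

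$$
\big|\|\dot{\mathbf p}_{d,i}\|-U\big|\le k_1U+3\upsilon_0,\qquad \|\ddot{\mathbf p}_{d,i}\|\le(\kappa+k_2)U^2+3a_0. \tag{29}
$$

The filters (20) and (21) keep $\|\hat{\mathbf V}\|\le\bar V$ and $\|\boldsymbol\eta\|\le\upsilon_0$. They also give $\|\dot{\hat{\mathbf V}}\|+\|\dot{\boldsymbol\eta}\|\le2k(\bar V+\upsilon_0)=a_0$. Hence, whatever the vehicles do,

$$
U_1\le\|\mathbf W\|\le U_2,\qquad\|\dot{\mathbf W}\|\le A. \tag{30}
$$

We claim that, as long as the solution exists,

$$
|\hat v|\le\ell_vA,\qquad|\hat w|\le\ell_wA,\qquad \hat u\ge\sqrt{U_1^2-(\ell_v^2+\ell_w^2)A^2}>\underline u. \tag{31}
$$

This holds initially by (9). While $\hat u\ge\underline u$, we have $\hat u\in I$, and (26) gives

$$
\hat v\dot{\hat v}\le\frac{\hat u|Y_v||\hat v|}{\hat u+X_v}\big(\ell_vA-|\hat v|\big).
$$

So the bound on $\hat v$ persists, and likewise the bound on $\hat w$. By (30), the third inequality persists too. Thus $\hat u$ cannot reach $\underline u$, which proves (31).

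It follows that $|u_d|+\|\boldsymbol\omega_d\|\le C$ and $u_d\ge\hat u-\bar V\ge u_{\min}$.

*Step 2: the underactuated dynamics.* Let $\mathbf z=\langle v_r-\hat v,w_r-\hat w\rangle$. Using Step 1, Appendix A.3 shows that

$$
\|\mathbf z(t)\|+\delta(t)\le Ge^{-\lambda t},\qquad G=C\delta_0e^{C\delta_0}. \tag{32}
$$

Together with (31), this gives (27). By (4), the other velocities are bounded as well. On a finite time interval, the positions, the controller states and the reference derivatives are then bounded. The solution can therefore be continued for all time, which proves (a).

*Step 3: the tracking error.* We have $\mathbf s(0)=\widetilde{\mathbf p}(0)=\mathbf 0$ and $\int_0^\infty\|\widetilde{\boldsymbol\upsilon}\|\,dt\le G/\lambda$. The two equations in (25) give, in turn,

$$
\|\mathbf s\|\le G/\lambda,\qquad\|\widetilde{\mathbf p}\|\le2G/\lambda\le\Gamma, \tag{33}
$$

once the constant in $\Gamma$ is large enough.

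To obtain a fixed rate, let $a=\|\mathbf s\|/\Delta$ and $V=ae^a$. Since $\sqrt{1+a^2}\le1+a$, the upper Dini derivative satisfies

$$
D^+V\le-\frac{\upsilon_0}{\Delta}V+\frac{(1+a)e^a}{\Delta}Ge^{-\lambda t}.
$$

By (33), $(1+a)e^a\le e^{CG}$. Since $\lambda<\upsilon_0/\Delta$, we get $\|\mathbf s\|\le CGe^{CG}e^{-\lambda t}$. Since $\lambda<k$, the second equation in (25) gives

$$
\|\widetilde{\mathbf p}(t)\|\le CGe^{CG}e^{-\lambda t}=:K_1(\delta_0)\,\delta_0\,e^{-\lambda t}. \tag{34}
$$

The function $K_1$ is nondecreasing. The plan entered these estimates only through (29), so $K_1$ does not depend on it.

*Step 4: convergence.* Let $\mathbf E_i=\mathbf p_i-\mathbf p_p(\xi)-\mathbf R_p(\xi)\mathbf p_{f,i}$, with mean $\bar{\mathbf E}$. The blocks of $\widetilde{\boldsymbol\sigma}_2$ are $\mathbf E_i-\bar{\mathbf E}$, and $\mathbf p_b^p=\mathbf R_p^{\rm T}\bar{\mathbf E}$. The first two terms of (28) are therefore at most $C\max_i\|\mathbf E_i-\mathbf b\|$. Also, $\max_i\|\mathbf E_i^0\|\le C\varepsilon_0$. We have

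$$
\mathbf E_i-\mathbf b=\widetilde{\mathbf p}_i+\mathbf F_i,\qquad \mathbf F_i=\mathbf c+\mathbf q_i-\mathbf p_p(\xi)-\mathbf R_p(\xi)\mathbf p_{f,i}.
$$

In the direct plan, $\|\mathbf F_i\|\le C\varepsilon_0$, and $\mathbf F_i$ vanishes after time $\tau(\mu)$.

In the assembly plan, Appendix A.1 gives a nondecreasing function $K_2$ such that $\|\mathbf F_i\|\le K_2(\varepsilon_0)$. It also shows that $\mathbf F_i=\mathbf 0$ and $\dot\xi=U$ for $t\ge K_2(\varepsilon_0)$. This plan is used only when $C\varepsilon_0>\mu$, so

$$
\|\mathbf F_i(t)\|\le\frac{C\varepsilon_0}{\mu}K_2(\varepsilon_0)e^{\lambda K_2(\varepsilon_0)}e^{-\lambda t}.
$$

In both cases, (28) follows from (32) and (34). The claims about $\mathbf b$ are proved in Appendix A.2. This proves (b).

*Step 5: safety.* Suppose $\Gamma\le\varrho$. The offset $\mathbf b$ does not affect the clearance, so the clearance bounds of Appendix A.1 apply to the references.

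In the direct plan, the references have clearance at least $\mu=\varrho$, and $\|\widetilde{\mathbf p}_i\|\le\varrho$ by (33).

In the assembly plan, their clearance is $\varrho$ on $[0,T_0]$ and at least $\min\{\varrho,\mu\}$ afterwards. By (33), (34) and the choice of $T_0$, the tracking errors are bounded by the same two numbers on the same intervals.

In both cases the fleet has nonnegative clearance. Finally, Appendix A.2 gives $\|\mathbf x-\mathbf o_l\|\ge D_0$. Hence $\|\mathbf P\mathbf p_i-\mathbf o_l\|\ge D_0-r_f-\varrho=r_o$. ∎

## 6. Comparison with the Original Algorithm

Consider a hull with diagonal inertia and damping, and with $m_{11}<m_{22}=m_{33}$ and $d_{22}=d_{33}$. Then

$$
X_w(u)=-X_v(u)=\bar m u,\qquad Y_v=Y_w=-Y_0,\qquad Z_v(p)=-Z_w(p)=p,
$$

where $\bar m=m_{11}/m_{22}\in(0,1)$ and $Y_0=d_{22}/m_{22}$.

The sign conditions of Assumption 4 hold, and $\ell_v=\ell_w=\ell=m_{11}/d_{22}$. On a straight path with a constant frame, the assumption can be met whenever $U>u_{\min}+2\bar V$. In still water with $k_1=k_2=0$, maximizing $U^2-2\ell^2\kappa^2U^4$ shows that it can be met exactly when $\kappa\ell u_{\min}<1/\sqrt8$. A steady level turn satisfies $|v|=\kappa\ell u\sqrt{u^2+v^2}$, and so requires $\kappa\ell u<1$. In this example, our curvature restriction is within a factor $\sqrt8$ of the limit for steady level turns.

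The boundedness proof of Matouš et al. (2023) requires a constant $k_a$ to be less than one. In Appendix A.2 of their extended version, $k_a$ is a sum of nonnegative terms. One of these is at least $|X_v'+Z_w'+X_v'Z_w'|$, which equals one for the hull above. With that constant, their proof does not cover this hull even on a straight path.

A sharper analysis of their guidance law could not give Theorem 1(a). That law uses the path speed

$$
U_{\rm LOS}=\frac{\upsilon_{2,\max}+\sqrt{\sum_i(v_i^2+w_i^2)+u_{\min}^2}}{1-k_{\rm NSB}},\qquad \upsilon_{2,\max}>0,\quad 0\le k_{\rm NSB}<1,
$$

so the speed grows with the sway velocity.

**Proposition 2.** *For the hull above in still water, and a horizontal circle of any curvature $\kappa>0$, the closed loop of Matouš et al. (2023) with two vertically stacked vehicles has solutions with finite escape time.*

**Proof.** Choose the spacing and depth limits so that the avoidance tasks are inactive. Start with zero path, formation and low-level errors, level attitudes, $w_i=0$ and $v_1=v_2=v$. These relations are invariant, and both vehicles move along the path tangent at speed $S(v)=U_{\rm LOS}$.

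Let $\beta=\arcsin(v/S)$ be the sideslip angle. Then $u=\sqrt{S^2-v^2}$, $r=\kappa S-\dot\beta$, and $u\,d\beta/dv=1-vS'/S\in(0,1]$. Equation (2) becomes

$$
\big(1-\bar m(1-vS'/S)\big)\dot v=-\bar m\kappa uS-Y_0v.
$$

The factor on the left lies in $[1-\bar m,1)$. Since $S\ge\sqrt2|v|$, we have $uS\ge v^2$. If $v(0)<-Y_0/(\bar m\kappa)$, it follows that

$$
\tfrac{d}{dt}|v|\ge\bar m\kappa v^2-Y_0|v|>0,
$$

so $|v|$ becomes infinite in finite time. ∎

## 7. Conclusions and Future Work

Under Assumptions 1–5, the proposed guidance law gives globally bounded velocities and exponential convergence, up to the evasive offset, with all avoidance tasks active. It also guarantees safety when the initial clearance is sufficient.

The result has limitations. The algorithm is centralized, uses an exact model, and does not treat actuator saturation. The distance $D_*$ equals $D_0+5h$ for one obstacle but grows exponentially with the number of obstacles. Small reserves lead to long transients, during which the fleet may be far from the path. We have not optimized the constants or tested the method numerically. These points are left for future work.

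## Appendix A

### A.1 Bounds on the plan

**Speed and acceleration.** Both plans are $C^3$ and start at the vehicle positions. They satisfy

$$
\begin{aligned}
\big|\|\dot{\mathbf c}\|-U\big|&\le\upsilon_0, & \|\ddot{\mathbf c}\|&\le\kappa U^2+a_0, & \|\mathbf P\dot{\mathbf c}\|&\ge U_h-\upsilon_0,\\
\|\dot{\mathbf q}_i\|&\le k_1U+\upsilon_0, & \|\ddot{\mathbf q}_i\|&\le k_2U^2+a_0.
\end{aligned}\tag{A.1}
$$

For the direct plan, this is immediate from (11). For the assembly plan, the vertical correction in (13) has size at most $U\epsilon\le\upsilon_0$, and there are three phases.

- Before $t_1$, $\|\ddot{\mathbf c}\|\le U|\dot\psi|\le3\pi U/(4T_1)\le a_0$.
- On $[t_1,t_1+\tau_1]$, we have $\psi=0$ and $\|\ddot{\mathbf c}\|\le\kappa U^2+3U\epsilon/\tau_1\le\kappa U^2+a_0$.
- Afterwards, $\mathbf c_0=\mathbf p_p(\xi)$ with $\dot\xi=U$, and $\mathbf c_1$ contributes at most $\upsilon_0$ and $a_0$.

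The four moves of $\mathbf q_i$ obey (A.1) by the choice of $T_1$. After $t_1$, the bounds follow from $0\le\dot\zeta\le U$ and $k_1|\ddot\zeta|\le3Uk_1/\tau_2\le a_0$.

**Clearance.** In the direct plan, each point $\mathbf c+\mathbf q_i$ is within $\mu$ of its nominal position. By Assumption 3, the clearance is at least $\mu$.

In the assembly plan, the configuration is only translated horizontally on $[0,T_0]$, so its clearance stays $\varrho$. The depth of $\mathbf c$ is constant before $t_1$ and changes by at most $2U\tau_1=\mu$ on $[t_1,t_1+\tau_1]$. Afterwards it equals $z_p(\xi)$. It is thus always within $\mu$ of the depth of some path point. By Assumption 3, the clearance is at least $\mu$ for $t\ge t_1$.

On $[T_0,t_1]$, each depth lies between its values at the two endpoints. The pairwise distances behave as follows.

1. In the first move, the $x$-differences grow in absolute value and nothing else changes. No distance decreases.
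2. In the second move, the $x$-coordinates are fixed and at least $d$ apart.
3. In the third move, the $y$-coordinates are fixed and at least $d$ apart.
4. The fourth move is a stretch in $y$ run backwards. No distance falls below its final value.

The clearance on this interval is therefore at least $\min\{\varrho,\mu\}$.

**Duration.** Since $\int_0^1\theta=\frac12$, (12) gives $\zeta=\xi$ for $t\ge t_1+\tau_2$. Thus $\mathbf F_i=\mathbf 0$ and $\dot\xi=U$ after $t_f=t_1+\tau_2+\tau(\|\mathbf c_1(0)\|)$.

We have $|\xi^*-\xi_0|\le C$ and $\|\mathbf q_i^j\|\le C(1+\varepsilon_0)$, which bounds $T_1$. The inequality $\bar\delta\le\varepsilon_0+2\bar V$ bounds $T_0$. Next, $\|\mathbf c_1(0)\|\le C(1+\varepsilon_0+t_1)$. Hence $t_f$ is bounded by a nondecreasing function of $\varepsilon_0$. So is $\sup_t\|\mathbf F_i\|$, because $\|\mathbf F_i(0)\|\le C(1+\varepsilon_0)$ and $\|\dot{\mathbf F}_i\|\le C$. This gives $K_2$.

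### A.2 Bounds on the obstacle avoidance

**Speed and acceleration.** A return step has $\|\dot{\mathbf b}\|\le\upsilon_0$ and $\|\ddot{\mathbf b}\|\le8\upsilon_0/(3T)\le a_0$.

During an escape, the speed of $\mathbf c+\mathbf b$ lies between $\|\dot{\mathbf c}\|$ and $\|\dot{\mathbf c}\|+\upsilon_0$. Its acceleration has along-course, cross-course and vertical components

$$
\dot U_c+\upsilon_0\dot\phi,\qquad (U_c+\upsilon_0\phi)\big((1-\phi)\dot\chi_c+\varpi\big),\qquad \ddot c_z.
$$

Since $U_c\ge U_h-\upsilon_0\ge\upsilon_0$, we have $(U_c+\upsilon_0\phi)(1-\phi)\le U_c$. Without the terms in $\dot\phi$ and $\varpi$, the acceleration thus has norm at most $\|\ddot{\mathbf c}\|$. These two terms never occur together, and each is at most $a_0$ by (15). With (A.1), this proves (29). The pieces join in a $C^3$ manner, because the first three derivatives of $\theta$ vanish at $0$ and $1$.

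**Lag of the filters.** For any obstacle $\mathbf o$, the vector $\mathbf y=\mathbf x-\mathbf o$ moves by at most $h$ in one period. Call a period of stage 2 *straight along* $\mathbf n$ if the course equals $\mathbf n$ throughout. In stage 2, $\|\dot{\mathbf x}\|\ge U_h$. If the unit vector $\mathbf n'$ is within angle $\alpha$ of $\mathbf n$, then $\mathbf n'\cdot\mathbf y$ increases throughout such a period, by at least $\gamma h$ in total.

We prove the following statement by induction on $l$.

> $(H_l)$ In any run of consecutive periods of stage 2 with $\mathbf n^{(l)}$ constant, all but at most $N_l$ periods are straight along $\mathbf n^{(l)}$.

Suppose $(H_l)$ holds. Take a run of $j$ periods starting at $t_0$, any obstacle, and any $\mathbf n'$ within $\alpha$ of $\mathbf n^{(l)}$. Since $\gamma<1$,

$$
\mathbf n'\cdot\big(\mathbf y(t_0+jT)-\mathbf y(t_0)\big)\ge\gamma hj-2N_lh,\qquad
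\mathbf n'\cdot\big(\mathbf y(t)-\mathbf y(t_0)\big)\ge-N_lh \tag{A.2}
$$

for every $t$ in the run.

Statement $(H_0)$ holds because only the first period of a run can contain a nonzero turn.

Assume $(H_{l-1})$, and consider a maximal run with constant input to filter $l$. Let $\mathbf y=\mathbf x-\mathbf o_l$. By F1 and F2, the first active episode in this run begins with $\|\mathbf y\|\le D_l$. If the episode ends within the run, then $\mathbf n^{(l)}\cdot\mathbf y>2D_l$ at that sample. While the filter remains idle, (A.2) for $l-1$ gives

$$
\|\mathbf y\|>2D_l-N_{l-1}h>D_l.
$$

So the run contains at most one active episode.

The episode consists of at most $J$ legs, on each of which $\mathbf n$ and $\mathbf n^+$ are constant. Suppose a leg starts after $i$ periods of the episode and lasts $j$ periods. At its start, $\|\mathbf y\|\le D_l+ih$. If $j\ge2$, the test in F3 failed after $j-1$ periods, and (A.2) gives

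$$
-(D_l+ih)+\gamma h(j-1)-2N_{l-1}h\le2D_l.
$$

By (16), it follows that $\gamma hj\le5D_l+ih$. This also holds for $j=1$. Each leg therefore multiplies $5D_l+ih$ by at most $1+1/\gamma$. The whole episode lasts at most $N_l-5D_l/h$ periods.

The idle parts before and after the episode each contain at most $N_{l-1}$ periods that are not straight along $\mathbf n^{(l)}$. Since $2N_{l-1}\le5D_l/h$, statement $(H_l)$ follows.

**Distance to the obstacles.** Suppose no obstacle is near initially. A return step, and likewise stage 3, begins with all distances greater than $D_*=D_m+3h$. Every escape therefore begins with all distances greater than $D_m+h$. Consequently, all distances exceed $D_m$ outside stage 2 and at its first sample.

Now consider filter $l$ during stage 2. If it is idle after an update, then $\|\mathbf y\|>D_l$, so $\|\mathbf y\|>D_l-h$ throughout the next period. Hence, whenever F2 or F3 sets the vector $\mathbf n$, we have $\mathbf n\cdot\mathbf y>D_l-h$. As long as that vector remains the output, (A.2) for $l-1$ gives

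$$
\|\mathbf y\|\ge\mathbf n\cdot\mathbf y>D_l-h-N_{l-1}h=D_0.
$$

Thus $\|\mathbf x-\mathbf o_l\|\ge D_0$ at all times.

**Size of the offset.** This part needs no condition on the initial distances. The direction $\mathbf n^{(m)}$ is constant throughout stage 2. If an obstacle is near at two samples of this stage that are $j$ periods apart, (A.2) gives $\gamma hj-2N_mh\le2D_*$. So there are at most $N_w$ samples at which some obstacle is near. Stage 2 therefore exceeds its minimum duration by at most $N_w$ periods. An escape lasts at most $N_e+N_w+3\le2N_e$ periods.

In one period, $\mathbf b$ changes by at most $2h$. Let $b^-$ and $b^+$ be its norms at the start and end of an escape. By (17),

$$
2h(N_m+N_w+3)\le\upsilon_0TN_e\le N_eh. \tag{A.3}
$$

If $b^-\le N_eh$, the escape lasts at most $N_w+3$ periods, so $b^+\le2N_eh$.

Otherwise, let $t_c=t_b+N_eT$ and $\Sigma=\int_{t_b}^{t_c}U_c\,dt$. The target point $\mathbf P\mathbf c(t_c)$ is at distance at most $\|\mathbf b(t_b)\|+\Sigma$ from $\mathbf x(t_b)$. Straight motion toward it would cover the distance $\Sigma+\upsilon_0TN_e\le N_eh$. By $(H_m)$, the actual displacement differs from this straight one by at most $2hN_m$. Allowing for overshoot, we obtain

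$$
\|\mathbf b(t_c)\|\le\max\{\|\mathbf b(t_b)\|-\upsilon_0TN_e,\ N_eh\}+2hN_m.
$$

The escape has at most $N_w+3$ other periods. By (A.3), $b^+\le\max\{b^-,2N_eh\}$.

Return steps do not increase $\|\mathbf b\|$. By induction, $\|\mathbf b\|\le2N_eh$ between maneuvers, and $\|\mathbf b\|\le6N_eh$ at all times.

If no obstacle is near during an interval of length $T_r$, the maneuver in progress ends within $2N_e$ periods. At most $\lceil6N_eh/(\upsilon_0T)\rceil$ return steps then bring $\mathbf b$ to zero. If no obstacle has been near since $t=0$, the offset has never left zero.

### A.3 Bounds on the mismatch

Let $\mathbf j=\mathbf L-\hat{\mathbf L}-(\mathbf M_R+\boldsymbol\Psi)\mathbf V_c$. Equation (3) reads

$$
\tfrac{d}{dt}(\mathbf L-\mathbf M_R\mathbf V_c)=\mathbf R(\mathbf B_1\mathbf f-\mathbf D_{11}\mathbf v-\mathbf D_{12}\boldsymbol\omega)+\mathbf R\mathbf D_{11}\mathbf R^{\rm T}\mathbf V_c.
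$$

Together with (19), this gives $\dot{\mathbf j}=-\lambda_o\mathbf j$. We have $\mathbf V_0-\mathbf V_c=(\mathbf M_R+\boldsymbol\Psi)^{-1}\mathbf j$, and the inverse is uniformly bounded because $\boldsymbol\Psi\succeq0$. The projection $\Pi$ is nonexpansive and fixes $\mathbf V_c$. With $\varphi=\delta_0e^{-\lambda t}$, the filters (20) therefore give $\|\hat{\mathbf V}-\mathbf V_c\|\le C\varphi$.

By (4) and the bound on $\boldsymbol\omega_d$, both $\|\mathbf R-\mathbf R_d\|$ and $\|\boldsymbol\omega-\boldsymbol\omega_d\|$ are at most $C\varphi$. In particular, $|p|\le C\varphi$. The definitions give

$$
\begin{aligned}
u_r-\hat u&=u-u_d+\mathbf e_x^{\rm T}(\mathbf R_d^{\rm T}\hat{\mathbf V}-\mathbf R^{\rm T}\mathbf V_c),\\
\widetilde{\boldsymbol\upsilon}&=\mathbf R(\mathbf v_r-\hat{\mathbf v})+(\mathbf R-\mathbf R_d)\hat{\mathbf v}+\mathbf V_c-\hat{\mathbf V}.
\end{aligned}\tag{A.4}
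$$

Hence $|u_r-\hat u|\le C\varphi$ and $\|\mathbf z(0)\|\le C\delta_0$.

Subtracting (26) from (2) yields

$$
\tfrac{d}{dt}(v_r-\hat v)=Y_v(\hat u)(v_r-\hat v)+\big[X_v(u_r)r-X_v(\hat u)r_d\big]+\big[Y_v(u_r)-Y_v(\hat u)\big]v_r+Z_v(p)w_r.
$$

The coefficients are affine, $Z_v(0)=0$, and $\hat{\mathbf v}$ and $\boldsymbol\omega_d$ are bounded. The first bracket is therefore at most $C\varphi(1+\varphi)$ in absolute value. The last two terms are at most $C\varphi(1+\|\mathbf z\|)$. The heave equation has the same form, so

$$
D^+\|\mathbf z\|\le(-Y_0+C\varphi)\|\mathbf z\|+C\varphi(1+\varphi).
$$

Since $\int_0^\infty\varphi\,dt=\delta_0/\lambda$ and $\lambda<Y_0$, Grönwall's inequality gives

$$
\|\mathbf z(t)\|\le e^{C\delta_0/\lambda}\Big(C\delta_0+\frac{C\delta_0(1+\delta_0)}{Y_0-\lambda}\Big)e^{-\lambda t}.
$$

Finally, (A.4) gives $\|\widetilde{\boldsymbol\upsilon}\|\le\|\mathbf z\|+C\varphi$. Together with (4) and the bound on $\hat{\mathbf V}-\mathbf V_c$, this proves (32).
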